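# A Nearly Tight High-Probability Lower Bound for Linear Gradient Methods under Relaxed Affine-Variance Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the high-probability guarantees of Yu and Lin for stochastic Nesterov acceleration (SNAG) can be improved. The objective is convex and the gradient noise is sub-Gaussian with variance proxy $A(f-f^*)+B\|\nabla f\|^2+C$. We consider all *linear methods*, which combine past stochastic gradients with arbitrary scalar coefficients fixed in advance. For $L$-smooth objectives in dimension at least $T+1$, initial distance $R$ and failure probability $\delta\le1/\mathrm e$, the best error that such a method can guarantee with $T$ samples is
$$\min\left\{LR^2,\ \frac{LR^2(1+B\log(1/\delta))^2}{T^2}+\frac{AR^2\log(1/\delta)}{T}+R\sqrt{\frac{C\log(1/\delta)}{T}}\right\},$$
up to a factor $\mathcal O(\log^8(T+1))$. Thus, for linear methods, gradient-dependent noise puts the *square* of $\log(1/\delta)$ on the accelerated term. The lower bound holds on quadratics with Gaussian noise. Retuned SNAG attains the rate with no logarithm of $T$. This upper bound extends to $(L_0,L_1,L_2)$-smooth functions, with $L$ replaced by a constant that depends on the initial gap. For Yu and Lin's momentum schedule and $B=2$, a planar example gives the squared confidence factor with no loss in $\log T$.

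## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is convex and is observed through unbiased stochastic gradients.

With exact gradients and Lipschitz smoothness, Nesterov's method has error $\mathcal O(1/T^2)$ [2]. Additive sub-Gaussian noise adds a statistical term of order $\sqrt{\log(1/\delta)/T}$, and the failure probability $\delta$ does not enter the accelerated term [3, 10].

Yu and Lin [1] studied SNAG under a generalized smoothness condition and a noise level $A(f-f^*)+B\|\nabla f\|^2+C$. They proved the high-probability rate $\tilde{\mathcal O}(1/T^2+\sqrt{(A+B+C)/T})$, and noted that it becomes $\tilde{\mathcal O}(\log(1/\delta)/T^2)$ when the noise parameters are small enough. Their algorithm uses no clipping, normalization or line search. Each iterate is a predetermined linear combination of the observed gradients.

We determine how much can be gained by choosing these combinations differently. Write $K=\log(1/\delta)$ and
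$$\mathcal R(L)=\frac{LR^2(1+BK)^2}{T^2}+\frac{AR^2K}{T}+R\sqrt{\frac{CK}{T}},\tag{1.1}$$
where $R$ bounds the initial distance to a minimizer. Throughout, $\delta\le1/\mathrm e$. Our contributions are the following.

1. In dimension at least $T+1$, every linear method has, on some $L$-smooth convex quadratic with Gaussian noise, error $\Omega(\min\{LR^2,\mathcal R(L)\}/\log^8(T+1))$ with probability greater than $\delta$ (Theorem 1). If $A=C=0$ and $B\ge576$, almost surely bounded noise suffices. This is our main result.
2. SNAG with suitable step sizes has error $\mathcal O(\mathcal R(\mathcal L))$ with probability $1-\delta$ on convex $(L_0,L_1,L_2)$-smooth functions (Theorem 2). The constant $\mathcal L$ depends only on the smoothness parameters and the initial gap, and equals $L$ for $L$-smooth functions. On the smooth class, SNAG is therefore optimal among linear methods up to logarithms of $T$.
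3. For the momentum schedule of [1], with any choice of its two step-size constants, bounded noise with $B=2$ causes error $\Omega(LR^2k^2/T^2)$ with probability $2^{-k}$ in the plane, for $T\ge240$ and $1\le k\le T/2$ (Theorem 3).

The lower bounds do not cover methods whose coefficients depend on the observations.

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4, 5 and 6 state and prove the three theorems.

## 2 Related work

**Acceleration under state-dependent noise.** The noise model goes back to [4]. For $A=C=0$, the expected rate $\mathcal O((1+B)^2/T^2)$ is obtained in [5, 6]. For $B=0$, the expected rate $\mathcal O(1/T^2+A/T+\sqrt{C/T})$ is obtained in [7], and the corresponding lower bound is in [8]. The clipped method of [9] allows heavy tails and all three noise components. For finite variance, its gradient-dependent term costs order $1/\varepsilon$ samples for accuracy $\varepsilon$. For additive sub-Gaussian noise under $(L_0,L_1)$-smoothness, the optimal high-probability complexity is determined in [10]. The last two terms of (1.1) thus have familiar forms, and our main concern is the first.

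**Tails under multiplicative noise.** Multiplicative noise is known to give heavy tails to the iterates of SGD and stochastic approximation [11, 12, 13]. These works are the closest to ours in spirit. They analyze particular recursions. We are not aware of an earlier bound that quantifies the conflict between confidence and acceleration for arbitrary coefficients.

**Polynomial lower bounds.** The reduction of first-order methods on quadratics to polynomials is classical [14], and [15] develops it for methods with oblivious coefficients. Vasin and Gasnikov [16] use potential theory to rule out the rate $1/T^2$ under a fixed adversarial relative error. Here the noise is random and unbiased. Our new step is to show that a confidence guarantee forces the polynomial of the method to have *approximate* degree about $T/(BK)$, although its exact degree can be $T$.

**Table 1.** Convex rates, omitting smoothness and distance constants.

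| Result | Method | Type | Rate |
|---|---|---|---|
| [5, 6], $A=C=0$ | Nesterov-type | upper, expectation | $(1+B)^2/T^2$ |
| [7], $B=0$ | gradient extrapolation | upper, expectation | $1/T^2+A/T+\sqrt{C/T}$ |
| [1, Theorem 2] | SNAG | upper, high probability | $\tilde{\mathcal O}(1/T^2+\sqrt{(A+B+C)/T})$ |
| Theorem 1 | any linear method | lower, probability $>\delta$ | $\min\{1,\mathcal R\}/\log^8(T+1)$ |
| Theorem 2 | SNAG | upper, high probability | $\mathcal R$ |

## 3 Preliminaries

**Definition 1** ([1]). Let $p\in[0,2)$, $q\ge0$ and $r_0=\min\{1/L_1,1/L_2\}$, with $1/0=\infty$. A function is $(L_0,L_1,L_2)$-smooth if, whenever $\|x-y\|\le r_0$,
$$\|\nabla f(x)-\nabla f(y)\|\le\big(L_0+L_1\|\nabla f(x)\|^p+L_2(f(x)-f^*)^q\big)\|x-y\|.$$

We write $F(x)=f(x)-f^*$ and use the assumptions of [1].

**Assumption 1.** The function $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

**Assumption 2.** Each oracle call at $x$ draws a fresh independent sample $z$ from a fixed distribution and returns $g(x,z)$, where $\mathbb E\,g(x,z)=\nabla f(x)$.

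**Assumption 3.** For some $A,B,C\ge0$ and every $x$,
$$\mathbb E\exp\left(\frac{\|g(x,z)-\nabla f(x)\|^2}{AF(x)+B\|\nabla f(x)\|^2+C}\right)\le\mathrm e.$$
The noise is zero wherever the denominator is zero.

**Definition 2.** A *linear method* with $T$ calls is a strictly lower triangular real matrix $H=(h_{ts})$ of order $T+1$. It generates
$$y_t=x_0-\sum_{s<t}h_{ts}\,g(y_s,z_s),\qquad t=1,\dots,T+1,$$
and outputs $y_{T+1}$. The matrix may depend on $T,\delta,d,R$ and on all smoothness and noise parameters.

No sign or size restriction is placed on $H$. The class includes SGD, heavy ball, iterate averaging, mini-batching, restarts and nested loops, with any schedules fixed in advance. It also includes SNAG, which starts from $x_0^{ag}=x_0$ and iterates
$$x_t^{md}=(1-\alpha_t)x_{t-1}^{ag}+\alpha_tx_{t-1},\qquad x_t=x_{t-1}-\lambda_tg_t,\qquad x_t^{ag}=x_t^{md}-\beta g_t,\tag{3.1}$$
with $g_t=g(x_t^{md},z_t)$.

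We use two classical inequalities [23]. A real polynomial $Q$ of degree at most $D$ satisfies
$$\max_{[0,1]}|Q'|\le2D^2\max_{[0,1]}|Q|,\tag{3.2}$$
$$\max_{\mu\in[0,1]}\sqrt\mu\,|Q(\mu)|\ge\frac{|Q(0)|}{2D+1}.\tag{3.3}$$
The first is Markov's inequality. The second is Bernstein's inequality at the origin for $zQ(z^2)$ on $[-1,1]$.

**Notations.** We write $[n]=\{1,\dots,n\}$. The symbols $\mathbf I$, $\mathbf 1$ and $e_t$ denote the identity, the all-ones vector and a coordinate vector. The Frobenius norm is $\|\cdot\|_{\mathrm F}$. Absolute values and inequalities for vectors and matrices are entrywise. Recall that $K\ge1$.

## 4 Lower bound for linear methods under relaxed affine-variance noise

### 4.1 Main result

**Theorem 1.** There is a universal constant $c>0$ with the following property. Let $T\ge1$, $d\ge T+1$, $L,R>0$, $A,B,C\ge0$ and $\delta\in(0,1/\mathrm e]$. For every linear method with $T$ calls, there are an $L$-smooth convex quadratic on $\mathbb R^d$ and an oracle with (possibly degenerate) Gaussian noise, satisfying Assumptions 1–3, such that
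$$\mathbb P\left(F(y_{T+1})>\frac{c\,\min\{LR^2,\mathcal R(L)\}}{\log^8(T+1)}\right)>\delta.$$
If $A=C=0$ and $B\ge576$, the same conclusion holds with an unbiased oracle that satisfies $\|g(x,z)-\nabla f(x)\|^2\le B\|\nabla f(x)\|^2$ surely.

These quadratics are $(L,L_1,L_2)$-smooth for all $L_1,L_2\ge0$, so they belong to the class studied in [1]. Two consequences concern that paper directly.

First, the restriction to small noise in the rate $\log(1/\delta)/T^2$ is necessary. When $BK\le T$, a linear method can have this rate, up to logarithms of $T$, only if $B\lesssim1/\sqrt K$ up to such logarithms.

Second, taking $K=1$ gives expected error $\Omega(LR^2(1+B)^2/(T^2\log^8(T+1)))$ for $1+B\le T$. The term displayed as $(1+B)/T^2$ in [1, Theorem 3] carries a second factor $1+B$ inside its constant $\mathcal C_3$. That factor cannot be removed.

### 4.2 Proof of Theorem 1

The hard instances are cascades, in which the gradient in each coordinate sets the noise level in the next. A moderately unlikely event amplifies the signal at every stage. A reliable method must therefore give very little weight to long chains of dependent queries within any window of about $BK$ steps. We turn this local constraint into a bound on the approximate degree of the whole method.

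#### 4.2.1 Preliminaries

The substitution $f(x)=LR^2\tilde f((x-x_0)/R)$ replaces $(H,A,B,C)$ by $(LH,A/L,B,C/(LR)^2)$. We may thus assume $L=R=1$ and $x_0=0$. Put $n=T+1$. Coordinates of $\mathbb R^d$ are numbered from $0$, and unused coordinates have no curvature and no noise.

Fix one of the two noise classes in the theorem. Suppose that
$$\mathbb P(F(y_n)>\varepsilon)\le\delta\quad\text{for every admissible quadratic instance in this class.}\tag{4.1}$$
It suffices to show that $\varepsilon$ is at least a universal multiple of $\min\{1,\mathcal R(1)\}/\log^8n$. We may assume $\varepsilon\le1/8$.

For $\mu\in[0,1]$, define
$$S(\mu)=(\mathbf I+\mu H)^{-1},\qquad M(\mu)=\mu HS(\mu)=\mathbf I-S(\mu),\qquad P(\mu)=e_n^\top S(\mu)\mathbf 1.$$
Since $H$ is nilpotent, these are polynomials in $\mu$ of degree at most $T$. The matrix $M(\mu)$ is strictly lower triangular, and $P(0)=1$.

With exact gradients on $\frac\mu2(x^{(0)}+1)^2$, the vector $(y_t^{(0)}+1)_{t\in[n]}$ equals $S(\mu)\mathbf 1$. Hence (4.1) and (3.3) give
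$$\mu P(\mu)^2\le2\varepsilon\ \text{ on }[0,1],\qquad\varepsilon\ge\frac1{2(2T+1)^2}.\tag{4.2}$$

The next lemma bounds the probability that the noise has at least the effect of a prescribed perturbation.

**Lemma 4.1.** Let $a,\omega\in\mathbb R^n$. Let $\zeta$ be standard Gaussian in $\mathbb R^n$, or uniform on $[-1,1]^n$. In the uniform case assume $\|\omega\|_\infty\le1/3$. Then
$$\mathbb P\big(|\langle a,\zeta\rangle|\ge|\langle a,\omega\rangle|\big)\ge\exp(-4\|\omega\|-3\|\omega\|^2).$$

*Proof.* We may assume $\|a\|=1$ and $\langle a,\omega\rangle\ge0$. Put $\rho=\|\omega\|\ge\langle a,\omega\rangle$. For a standard normal $Z$, Jensen's inequality gives
$$\mathbb P(|Z|\ge\rho)=\mathrm e^{-\rho^2/2}\,\mathbb E\,\mathrm e^{-\rho|Z|}\ge\mathrm e^{-\rho^2/2-\rho}.$$
This proves the Gaussian case.

Hyperplane sections of the unit cube have volume at most $\sqrt2$ [19]. In the uniform case, the density of $\langle a,\zeta\rangle$ is therefore at most $1/\sqrt2$. If $\rho\le1/2$, the probability is at least $1-\sqrt2\rho\ge\mathrm e^{-4\rho}$.

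If $\rho>1/2$, reweight the uniform law by $\prod_s(1+3\omega_s\zeta_s)$. The new law is log-concave with mean $\omega$. A half-space containing the mean of a log-concave law has mass at least $1/\mathrm e$ (Grünbaum's inequality, see [20]). Apply this to $\{\langle a,\zeta\rangle\ge\langle a,\omega\rangle\}$. By Cauchy–Schwarz, its uniform probability is at least
$$\mathrm e^{-2}\Big/\prod_s(1+3\omega_s^2)\ge\mathrm e^{-4\rho-3\rho^2}.\qquad\square$$

Set $r=S(1)\mathbf 1$ and $\Lambda=\sqrt{BK/75}$. The conditioning in the next proof is a standard way to bound the tail of a decoupled chaos from below (cf. [17]).

**Lemma 4.2.** Let $B>0$, $m\ge1$ and $\mu_1,\dots,\mu_m\in[0,1]$. Let $\Omega_1,\dots,\Omega_m$ be diagonal matrices with entries in $[-8,8]$ and $\sum_i\|\Omega_i\|_{\mathrm F}\le\Lambda$. Then
$$\big|e_n^\top M(\mu_m)\Omega_m\cdots M(\mu_1)\Omega_1r\big|\le1.$$

*Proof.* The product vanishes if $m>T$, so assume $m\le T$. Take
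$$f(x)=\tfrac12(x^{(0)}+1)^2+\tfrac12\sum_{i=1}^m\mu_i(x^{(i)})^2.$$
The oracle returns $g^{(0)}=\partial_0f$ and
$$g^{(i)}=\partial_if-\sigma\zeta^{(i)}\partial_{i-1}f,\qquad i\in[m].$$
In the Gaussian case, the $\zeta^{(i)}$ are independent standard normals and $\sigma^2=B/3$. Assumption 3 follows from Jensen's inequality and $\mathbb E\,\mathrm e^{Z^2/3}=\sqrt3$. In the bounded case, they are independent and uniform on $[-1,1]$, and $\sigma=\sqrt B\ge24$.

Let $r^{(i)}=(\partial_if(y_t))_{t\in[n]}$. Let $\zeta_i\in\mathbb R^n$ collect the values of $\zeta^{(i)}$ over time, with an unused independent last entry. Solving the linear recursion in each coordinate gives
$$r^{(0)}=r,\qquad r^{(i)}=\sigma M(\mu_i)\operatorname{diag}(\zeta_i)\,r^{(i-1)}.$$
Thus $r_n^{(m)}=\Phi(\zeta_1,\dots,\zeta_m)$ for a multilinear form $\Phi$. Since $\mu_m\le1$, we have $F(y_n)\ge\frac12(r_n^{(m)})^2$.

Let $\omega_i$ be the diagonal of $\Omega_i/\sigma$. Then $\sum_i\|\omega_i\|\le\sqrt K/5$, and $\|\omega_i\|_\infty\le1/3$ in the bounded case. Put $\Phi_i=\Phi(\zeta_1,\dots,\zeta_i,\omega_{i+1},\dots,\omega_m)$, so that $|\Phi_0|$ is the quantity to be bounded.

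Given $\zeta_1,\dots,\zeta_{i-1}$, there is a fixed vector $a$ with $\Phi_i=\langle a,\zeta_i\rangle$ and $\Phi_{i-1}=\langle a,\omega_i\rangle$. Applying Lemma 4.1 successively,
$$\mathbb P(|\Phi_m|\ge|\Phi_0|)\ge\exp\left(-\tfrac45\sqrt K-\tfrac3{25}K\right)>\delta.$$
By (4.1), $\frac12\Phi_0^2\le\varepsilon\le\frac18$. $\square$

#### 4.2.2 Degree reduction

Put
$$\ell=\lceil\log_2n\rceil,\qquad J=30\ell^2,\qquad b=\left\lfloor\frac{\Lambda^2}{256J^2}\right\rfloor.$$
In this subsection we assume $b\ge1$. Then $1+8J\sqrt b\le\Lambda$.

Write $M=M(1)$ and $W(\mu)=(\mathbf I-(1-\mu)M)^{-1}$. Since $\mathbf I-(1-\mu)M=(\mathbf I+\mu H)S(1)$,
$$P(\mu)=e_n^\top W(\mu)r,\qquad W(\mu)=\mathbf I+\frac{1-\mu}{\mu}M(\mu),\tag{4.3}$$
where the second identity extends to $\mu=0$ by continuity.

The entries of $H$ can be arbitrarily large, so we measure matrices with weights. Let $\Gamma_{ts}=\max_{\mu\in[0,1]}|M(\mu)_{ts}|$. Set $u_1=|r_1|$ and $v_n=1$, and define recursively
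$$u_t=\max\Big\{|r_t|,\ \max_{s<t}\frac{\Gamma_{ts}u_s}{n}\Big\},\qquad v_s=\max_{t>s}\frac{v_t\Gamma_{ts}}{n}.$$
Informally, $u_t$ is a gradient size that a cascade can cheaply produce at time $t$, and $v_t$ measures how strongly it can be passed to the output. Define the seminorm $\|X\|_*=v^\top|X|u$.

We have $M(0)=0$, so (3.2) and (4.3) give $|W(\mu)_{ts}|\le2T^2\Gamma_{ts}$ for $t>s$. Also $\Gamma_{ts}u_s\le nu_t$ and $v_t\Gamma_{ts}\le nv_s$. Summing over a row or a column, and using $1+2T^3n\le n^5$, we obtain for all $\mu\in[0,1]$
$$|M|u\le n^2u,\qquad v^\top|M|\le n^2v^\top,\qquad|W(\mu)|u\le n^5u,\qquad v^\top|W(\mu)|\le n^5v^\top.\tag{4.4}$$

For an interval $E\subseteq[n]$, let $X_E$ be $X$ with all entries outside $E\times E$ set to zero. Lower triangular matrices satisfy $(XY)_E=X_EY_E$. Call $E$ *$(D,\theta)$-approximable* if some matrix polynomial $Q$ of degree less than $D$ satisfies
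$$\|W(\mu)_E-Q(\mu)\|_*\le\theta\quad\text{for all }\mu\in[0,1].$$

**Lemma 4.3.** Every interval $E$ with at most $Jb$ elements is $(J,n^82^{-J})$-approximable.

*Proof.* Split $E$ into $J$ consecutive, possibly empty, intervals of size at most $b$. Let $\Pi_1,\dots,\Pi_J$ be their coordinate projections. As $M$ is strictly lower triangular, for $s<t$ in $E$ we have
$$(M^J)_{ts}=\sum_{i_1\le\dots\le i_{J-1}}\big(M\Pi_{i_{J-1}}M\cdots\Pi_{i_1}M\big)_{ts}.$$
The sum has $\binom{2J-2}{J-1}\le4^{J-1}$ terms. Fix one of them, and let $X$ be its matrix product with each $\Pi_i$ replaced by $8\Pi_i$.

Call a matrix of the form $M(\mu)\,e_je_j^\top/n$ a *link at $j$*. Unrolling the definition of $u_s$ gives a product $U$ of links, at distinct indices $j<s$, with $|e_s^\top Ur|=u_s$. Unrolling the definition of $v_t$ gives a product $V$ of links, at distinct indices $j\ge t$, with $e_n^\top V=\pm v_te_t^\top$. Either product may be empty. Then
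$$\Big|e_n^\top VX\,\frac{e_se_s^\top}{n}\,Ur\Big|=\frac{v_t|X_{ts}|u_s}{n}.$$

The left side has the form in Lemma 4.2. It contains at most $n$ diagonal factors of Frobenius norm $1/n$, and $J-1$ of Frobenius norm at most $8\sqrt b$. These norms sum to at most $\Lambda$, so $v_t|X_{ts}|u_s\le n$. Summing over the terms and over the pairs $s<t$,
$$\|(M^J)_E\|_*\le\frac{n^2}{2}\cdot4^{J-1}\cdot\frac{n}{8^{J-1}}=n^32^{-J}.$$

Take $Q(\mu)=\sum_{j=0}^{J-1}(1-\mu)^j(M^j)_E$. Then $W(\mu)_E-Q(\mu)=(1-\mu)^JW(\mu)_E(M^J)_E$, and (4.4) completes the proof. $\square$

These local approximations cannot simply be multiplied together. They may be very inaccurate in rows of small weight, and such errors could grow exponentially with the number of intervals. We instead merge intervals in pairs and delete the unreliable rows at each merge. The pairwise scheme resembles the recursive approximation of matrix products in space-bounded computation [18].

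**Lemma 4.4.** Let $\theta>0$, and let the interval $E_2$ immediately follow $E_1$. If $E_i$ is $(D_i,\theta)$-approximable for $i=1,2$, then $E_1\cup E_2$ is $(D_1+D_2,n^{15}\theta)$-approximable.

*Proof.* Write $W_i=W(\mu)_{E_i}$, and let $Q_i$ be its approximation. Inverting a block triangular matrix gives
$$W(\mu)_{E_1\cup E_2}=W_1+W_2+(1-\mu)W_2MW_1.$$
Obtain $\tilde Q_1$ from $Q_1$ by setting to zero each row $t$ with $v_tu_t\le\theta$. This choice does not depend on $\mu$, so $\tilde Q_1$ is a polynomial of degree less than $D_1$.

By (4.4), a retained row satisfies
$$(|Q_1|u)_t\le(|W_1|u)_t+\theta/v_t\le(n^5+1)u_t.$$
A deleted row contributes $v_t(|W_1|u)_t\le n^5\theta$ to the error. Hence
$$|\tilde Q_1|u\le n^6u,\qquad\|W_1-\tilde Q_1\|_*\le(1+n^6)\theta\le n^7\theta.$$

The polynomial $Q=Q_1+Q_2+(1-\mu)Q_2M\tilde Q_1$ has degree less than $D_1+D_2$. Its error is
$$(W_1-Q_1)+(W_2-Q_2)+(1-\mu)\big[W_2M(W_1-\tilde Q_1)+(W_2-Q_2)M\tilde Q_1\big].$$
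We have $v^\top|W_2||M|\le n^7v^\top$ and $|M||\tilde Q_1|u\le n^8u$. The seminorm of the error is therefore at most $(2+n^{14}+n^8)\theta\le n^{15}\theta$. $\square$

**Proposition 4.1.** Let $D=J\lceil n/(Jb)\rceil$. There is a polynomial $\tilde P$ of degree less than $D$ with $|P-\tilde P|\le n^{-7}$ on $[0,1]$.

*Proof.* Split $[n]$ into $\lceil n/(Jb)\rceil$ intervals of size at most $Jb$, and apply Lemma 4.3 to each. Merge them by Lemma 4.4 along a balanced binary tree, whose depth is at most $\ell$. This gives a matrix polynomial $Q$ of degree less than $D$ with
$$\|W(\mu)-Q(\mu)\|_*\le n^{15\ell+8}2^{-J}\le2^{-7\ell^2}\le n^{-7}.$$
Put $\tilde P=e_n^\top Qr$. The claim follows from (4.3), $v_n=1$ and $|r|\le u$. $\square$

#### 4.2.3 Completing the proof

*Proof of Theorem 1.* By (4.2), $\varepsilon=\Omega(1/T^2)$. We treat the three noise parameters in turn.

**The parameter $B$.** We claim that, for a universal $c_1>0$,
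$$\varepsilon\ge c_1J^{-4}\min\{1,(BK/T)^2\}.\tag{4.5}$$
If $b=0$, then $BK<19200J^2$ and (4.5) follows from (4.2).

Let $b\ge1$. If $D\le n$, then Proposition 4.1, (3.3) and (4.2) give
$$\sqrt{2\varepsilon}\ge\frac{1-n^{-7}}{2D}-n^{-7}\ge\frac1{4D}.$$
If $D>n$, the bound $\sqrt{2\varepsilon}\ge1/(4D)$ follows directly from (4.2). Finally,
$$D\le J+\frac nb\le J+\frac{38400J^2n}{BK},$$
which proves (4.5). This also finishes the bounded case, where $A=C=0$.

**A common instance for $A$ and $C$.** Let $f(x)=\frac\mu2\big[(x^{(0)}+1)^2+(x^{(1)})^2\big]$. Add the noise $\psi(x^{(0)})Z$ to coordinate $1$ of the gradient, where $Z$ is standard normal. Assumption 3 holds for both choices
$$\psi\equiv\sqrt{C/3}\qquad\text{and}\qquad\psi(x^{(0)})=\sqrt{A\mu/6}\,(x^{(0)}+1).$$
The vector $\boldsymbol\psi=(\psi(y_t^{(0)}))_{t\in[n]}$ is deterministic, and $y_n^{(1)}=-e_n^\top S(\mu)H\operatorname{diag}(\zeta)\boldsymbol\psi$ for a standard Gaussian vector $\zeta$. Apply Lemma 4.1 with $\omega=\frac15\sqrt{K/n}\,\mathbf 1$. Together with (4.1), it gives
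$$\varepsilon\ge\frac{\mu K}{50n}\big(e_n^\top S(\mu)H\boldsymbol\psi\big)^2.\tag{4.6}$$

**The parameter $C$.** Take the first choice of $\psi$ and $\mu=8\varepsilon\in(0,1]$. Then $|P(\mu)|\le1/2$ by (4.2), so
$$e_n^\top S(\mu)H\mathbf 1=\frac{1-P(\mu)}{\mu}\ge\frac1{2\mu}.$$
Now (4.6) gives $\varepsilon^2\ge CK/(4800n)$.

**The parameter $A$.** For the second choice, $\boldsymbol\psi=\sqrt{A\mu/6}\,S(\mu)\mathbf 1$. Since $P'(\mu)=-e_n^\top S(\mu)HS(\mu)\mathbf 1$, inequality (4.6) reads
$$\varepsilon\ge\frac{AK}{300n}\big(\mu P'(\mu)\big)^2.$$
By (4.2), $|\mu P(\mu)|\le1/2$ on $[0,1]$. Applying (3.2) to $\mu P(\mu)$ gives $|P|\le n^2$, and applying it to $P$ gives $|P'|\le2n^4$. Thus $P(1/(8n^4))\ge3/4$, whereas $P(1)\le1/2$. The mean value theorem in the variable $\log\mu$ gives a point with $|\mu P'(\mu)|\ge1/(4\log(8n^4))$. Hence $\varepsilon=\Omega(AK/(T\log^2n))$.

Since $J^4=\mathcal O(\log^8n)$, the four lower bounds on $\varepsilon$ prove the theorem. $\square$

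## 5 Convergence of SNAG under $(L_0,L_1,L_2)$-smoothness

### 5.1 Convergence result

**Theorem 2.** Let $f$ be convex and $(L_0,L_1,L_2)$-smooth with $L_0>0$, and let $F(x_0)\le\Delta$. Suppose that Assumptions 1–3 hold with $R>0$, and let $\delta\in(0,1/\mathrm e]$. Let $\mathcal L$ be the constant of Lemma 5.1 below, put $c_0=3\cdot10^4$, and suppose that $c_0\mathcal R(\mathcal L)\le2\Delta$. Run (3.1) with
$$\eta=\frac{R^2}{c_0T^2\mathcal R(\mathcal L)},\quad w_t=\frac{R^2}{2\Delta}+\frac{\eta t(t+1)}2,\quad\lambda_t=\eta t,\quad\alpha_t=\frac{\lambda_t}{w_t},\quad\beta=\sqrt{\frac{2\eta}{\mathcal L}}.$$
Then $F(x_T^{ag})\le4c_0\mathcal R(\mathcal L)$ with probability at least $1-\delta$.

If $c_0\mathcal R(\mathcal L)>2\Delta$, zero step sizes already give this bound. For $L$-smooth functions we may take $\mathcal L=L$ and $\Delta=LR^2/2$. Theorems 1 and 2 then give the characterization stated in the abstract.

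Compared with [1, Theorem 2], the contribution of $A$ decays as $1/T$ and that of $B$ as $1/T^2$, in place of $1/\sqrt T$. We do not claim that the dependence of $\mathcal L$ on $L_1$ and $L_2$ is optimal.

The proof combines known tools. The positive initial weight and the induction on the gap follow [21, 1]. The separate scaling of the two step sizes follows [5, 6], and the moment estimates follow [22].

### 5.2 Proof of Theorem 2

**Lemma 5.1.** There is a constant $\mathcal L$, depending only on $L_0,L_1,L_2,p,q,\Delta$ and equal to $L_0$ when $L_1=L_2=0$, with the following property. If $F(x)\le16\Delta$, then $\|\nabla f(x)\|^2\le2\mathcal LF(x)$, and
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac{\mathcal L}2\|h\|^2\quad\text{whenever }\mathcal L\|h\|^2\le72\Delta.$$

*Proof.* Put $G_x=\|\nabla f(x)\|$ and $\ell_x=L_0+L_1G_x^p+L_2(16\Delta)^q$. Integrating Definition 1 along a segment gives the quadratic upper bound with constant $\ell_x$ for $\|h\|\le r_0$. A step of length $\min\{r_0,G_x/\ell_x\}$ against the gradient then shows that
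$$G_x\min\{r_0,G_x/\ell_x\}\le2F(x)\le32\Delta.$$
Because $p<2$, the left side tends to infinity with $G_x$. So $G_x\le G$ for a constant $G$ that depends only on the listed parameters. Both claims hold with
$$\mathcal L=\max\{L_0+L_1G^p+L_2(16\Delta)^q,\ G/r_0,\ 72\Delta/r_0^2\}.\qquad\square$$

The parameter choice gives $\lambda_t=w_t-w_{t-1}$, $\lambda_t^2\le2\eta w_t$, $w_t\le2\eta T^2$, and
$$\max\left\{\eta\mathcal L(1+BK)^2,\ \eta AKT,\ \eta\sqrt{CKT^3}/R\right\}\le1/c_0.\tag{5.1}$$
Let $V_t=w_tF(x_t^{ag})+\frac12\|x_t-x^*\|^2$, so that $V_0\le R^2$. Write $\nabla_t=\nabla f(x_t^{md})$ and $\xi_t=g_t-\nabla_t$, and set
$$d_t=\beta w_t\nabla_t+\lambda_t(x_{t-1}-x^*),\qquad X_t=-\beta w_t\|\nabla_t\|^2+2\eta w_t\|g_t\|^2-\langle\xi_t,d_t\rangle.$$

**Lemma 5.2.** If $V_{t-1}\le2R^2$, then $F(x_t^{md})\le10\Delta$ and
$$w_tF(x_t^{md})\le5R^2,\qquad w_t\|\nabla_t\|^2\le10\mathcal LR^2,\qquad\|d_t\|^2\le56\eta w_tR^2.$$

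*Proof.* For $a\in[0,\lambda_t]$, let $w=w_{t-1}+a$ and $y=(w_{t-1}x_{t-1}^{ag}+ax_{t-1})/w$. Convexity gives
$$wF(y)\le w_{t-1}F(x_{t-1}^{ag})+a\langle\nabla f(y),x_{t-1}-x^*\rangle.\tag{5.2}$$
Suppose that $F(y)\le16\Delta$. We have $\|x_{t-1}-x^*\|\le2R$ and $a^2/w\le\lambda_t^2/w_t\le2\eta$. Lemma 5.1 and Young's inequality yield
$$wF(y)\le2R^2+2aR\sqrt{2\mathcal LF(y)}\le2R^2+\tfrac12wF(y)+8\eta\mathcal LR^2.$$
Thus $wF(y)\le5R^2$, and $F(y)\le5R^2/w_0=10\Delta$.

At $a=0$ we have $F(y)\le4\Delta$. By continuity in $a$, these bounds persist up to $a=\lambda_t$, where $y=x_t^{md}$. The gradient bound follows from Lemma 5.1. Finally,
$$\|d_t\|^2\le2\beta^2w_t^2\|\nabla_t\|^2+8\lambda_t^2R^2\le(40+16)\eta w_tR^2.\qquad\square$$

Let $\mathbb E_t$ denote expectation given the first $t-1$ samples, and put $\nu=2K/R^2$.

**Lemma 5.3.** If $V_{t-1}\le2R^2$, then $\mathbb E_t\,\mathrm e^{\nu X_t}\le\mathrm e^{\nu R^2/(2T)}$.

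*Proof.* Let $\sigma_t^2=AF(x_t^{md})+B\|\nabla_t\|^2+C$. Assumptions 2 and 3 imply
$$\mathbb E_t\,\mathrm e^{\theta\|\xi_t\|^2}\le\mathrm e^{\theta\sigma_t^2}\quad(0\le\theta\sigma_t^2\le1),\qquad\mathbb E_t\,\mathrm e^{\langle a,\xi_t\rangle}\le\mathrm e^{\|a\|^2\sigma_t^2}.$$
The first bound is Jensen's inequality. For the second, use $\mathrm e^x\le x+\mathrm e^{x^2}$ if $\|a\|\sigma_t\le1$, and $\langle a,\xi_t\rangle\le\frac12\|a\|^2\sigma_t^2+\frac12\|\xi_t\|^2/\sigma_t^2$ otherwise.

By Lemma 5.2,
$$w_t\sigma_t^2\le5AR^2+Bw_t\|\nabla_t\|^2+2C\eta T^2.$$
Together with Lemma 5.2 and (5.1), this gives $8\nu\eta w_t\sigma_t^2\le16(5+10+2)/c_0<1$. We now use $\|g_t\|^2\le2\|\nabla_t\|^2+2\|\xi_t\|^2$ and Cauchy–Schwarz:
$$\begin{aligned}\frac1\nu\log\mathbb E_t\,\mathrm e^{\nu X_t}&\le-(\beta-4\eta)w_t\|\nabla_t\|^2+\big(4\eta w_t+2\nu\|d_t\|^2\big)\sigma_t^2\\&\le-\big(\beta-4\eta-228\eta BK\big)w_t\|\nabla_t\|^2+228\eta K\big(5AR^2+2C\eta T^2\big).\end{aligned}$$
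By (5.1), $\beta/\eta\ge\sqrt{2c_0}(1+BK)\ge4+228BK$, so the first term is nonpositive. The second is at most $(1140/c_0+456/c_0^2)R^2/T\le R^2/(2T)$. $\square$

*Proof of Theorem 2.* Let $\chi_t$ be the indicator of $V_{t-1}\le2R^2$. By Lemma 5.3, $\exp\big(\nu\sum_{s\le t}(\chi_sX_s-R^2/(2T))\big)$ is a supermartingale. Ville's maximal inequality shows that, with probability at least $1-\delta$,
$$\sum_{s\le t}\chi_sX_s\le\frac{R^2}2+\frac K\nu=R^2\quad\text{for all }t\in[T].$$
On this event we prove by induction that $V_t\le V_0+\sum_{s\le t}X_s\le2R^2$.

Suppose this holds before time $t$. Then $\chi_1=\dots=\chi_t=1$ and $\sum_{s<t}X_s\ge-V_0\ge-R^2$, so $X_t\le2R^2$. On the other hand, Young's inequality, Lemma 5.2 and (5.2) give
$$X_t=2\eta w_t\|g_t\|^2-\langle g_t,d_t\rangle+\lambda_t\langle\nabla_t,x_{t-1}-x^*\rangle\ge\eta w_t\|g_t\|^2-14R^2-2R^2.$$
Therefore $\mathcal L\|\beta g_t\|^2=2\eta\|g_t\|^2\le36R^2/w_0=72\Delta$, and Lemma 5.1 applies to the step from $x_t^{md}$. We obtain
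$$w_tF(x_t^{ag})\le w_tF(x_t^{md})-\beta w_t\langle\nabla_t,g_t\rangle+\eta w_t\|g_t\|^2.$$
The update of $x_t$ gives
$$\tfrac12\|x_t-x^*\|^2\le\tfrac12\|x_{t-1}-x^*\|^2-\lambda_t\langle g_t,x_{t-1}-x^*\rangle+\eta w_t\|g_t\|^2.$$
Adding these two inequalities to (5.2) at $a=\lambda_t$ yields $V_t\le V_{t-1}+X_t$, which closes the induction. Finally,
$$F(x_T^{ag})\le\frac{2R^2}{w_T}\le\frac{4R^2}{\eta T^2}=4c_0\mathcal R(\mathcal L).\qquad\square$$

## 6 A lower bound for SNAG without logarithmic loss

### 6.1 Main result

When $BK$ is at most of order $\log^4T$, the $B$-term of Theorem 1 does not improve on the noiseless bound. For the schedule of [1], a direct example shows that the squared confidence factor is present in this range too.

Algorithm 2 of [1] is (3.1) with $B_0=0$ and
$$a_t=\tfrac12\big(1+\sqrt{4B_{t-1}+1}\big),\qquad B_t=B_{t-1}+a_t,\qquad A_t=B_t+1/\beta,\qquad\alpha_t=a_t/A_t.\tag{6.1}$$
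The sequences $A_t$ and $B_t$ are unrelated to the noise parameters. The convex results of [1] all use $\lambda_t=\gamma\beta a_t$ for some constant $\gamma$.

**Theorem 3.** Let $L,R,\beta>0$ and $\gamma\ge0$, and let $T\ge240$ and $1\le k\le T/2$ be integers. Run SNAG with (6.1) and $\lambda_t=\gamma\beta a_t$. There are an $L$-smooth convex function on $\mathbb R^2$ and an oracle, satisfying Assumptions 1 and 2 and $\|g(x,z)-\nabla f(x)\|^2\le2\|\nabla f(x)\|^2$ surely, such that
$$\mathbb P\left(F(x_T^{ag})\ge\frac{LR^2k^2}{576\,T^2}\right)\ge2^{-k}.$$

### 6.2 Proof of Theorem 3

We place a quadratic wall just ahead of the position at time $T-k$, and let the noise hide it for $k$ steps. Take $x_0=0$ and $\rho=k/(8T)$. Let $\tau_t$ be the value of $x_t^{ag}$ in one dimension when every oracle answer is $-1$.

**Lemma 6.1.** We have $\tau_t\le(1-\rho)\tau_T$ for $t\le T-k$, and $\tau_t\le\tau_T$ for $t\le T$.

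*Proof.* The second claim follows from the first with $k=1$. From (6.1), $a_1=1$, $B_t=a_t^2$ and $a_t+\frac12\le a_{t+1}\le a_t+1$. Hence $t/2\le a_t\le t$.

Here $x_t=\gamma\beta B_t$, so $A_t\tau_t=A_{t-1}\tau_{t-1}+\gamma\beta a_tB_{t-1}+\beta A_t$. Therefore
$$\tau_t=\gamma\beta\kappa_tm_t+\beta Y_t,\qquad\kappa_t=\frac{B_t}{A_t},\quad m_t=\frac1{B_t}\sum_{i=1}^ta_iB_{i-1},\quad Y_t=\frac1{A_t}\sum_{i=1}^tA_i.$$
We prove the first claim for each of the two summands.

Since $2a_iB_{i-1}\le B_i^2-B_{i-1}^2$, we have $m_t\le B_t/2$. For $t\ge2$ it follows that
$$m_t-m_{t-1}=\frac{B_{t-1}-m_{t-1}}{a_t}\ge\frac{m_{t-1}}t.$$
Thus $m_t/(t+1)$ is nondecreasing, and so is $\kappa_t$. This gives $\kappa_tm_t\le\frac{t+1}{T+1}\kappa_Tm_T\le(1-\rho)\kappa_Tm_T$ for $t\le T-k$.

For the second summand, $\sum_{i<t}B_i\le\frac23a_tB_{t-1}$. This follows by induction, because
$$\tfrac23a_tB_{t-1}+B_t=\tfrac23\big(a_t+\tfrac12\big)B_t\le\tfrac23a_{t+1}B_t.$$
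With $t-1\le2a_t$, we get $Y_{t-1}\le a_t(2-\frac43\kappa_{t-1})$. For $t\ge14$ we also have $\kappa_t\le\frac{a_t}{a_t-1}\kappa_{t-1}\le\frac76\kappa_{t-1}$. Hence, for $t\ge14$,
$$Y_t-Y_{t-1}=1-\frac{a_t}{A_t}Y_{t-1}\ge1-\frac76\kappa_{t-1}\Big(2-\frac43\kappa_{t-1}\Big)\ge\frac18.$$
Also $Y_t\le t$ for every $t$, and $Y_{T-k}\ge13$ because $T-k\ge120$. For all $t\le T-k$ we conclude that $Y_t\le Y_{T-k}\le Y_T-k/8\le(1-\rho)Y_T$. $\square$

*Proof of Theorem 3.* Put $\tau=\tau_T$ and $s=R/(\sqrt2(\tau+1/L))$. For $a\in\mathbb R$, let $\phi_a$ have derivative $\phi_a'(u)=-s+L(u-a)_+$ and minimum value $0$. It is convex and $L$-smooth, with minimizer $a+s/L$. Define
$$f(x)=\phi_{(1-\rho)s\tau}(x^{(1)})+\phi_{s\tau}(x^{(2)}).$$
Its minimizer has norm at most $R$. For a uniform sign $z$, let
$$g(x,z)=\nabla f(x)+z\min\big\{\partial_1f(x)+s,\ |\partial_1f(x)|+|\partial_2f(x)|\big\}\,e_1.$$
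This oracle is unbiased. Both entries of the minimum are nonnegative, so the noise has norm at most $\sqrt2\|\nabla f(x)\|$.

Suppose that $x^{(2)}\le s\tau$. Then $g(x,z)=(-s,-s)$ if $x^{(1)}\le(1-\rho)s\tau$ or $z=-1$. With probability $2^{-k}$, the last $k$ signs are all $-1$. On this event, Lemma 6.1 and induction show that $x_t^{md}=s(\tau_t-\beta)(1,1)$ and that every answer is $(-s,-s)$. The output is $(s\tau,s\tau)$, so
$$F(x_T^{ag})=\frac{LR^2}{4}\cdot\frac{(\rho L\tau-1)^2+1}{(L\tau+1)^2}.$$
Since $\rho\le1/16$, Cauchy–Schwarz gives
$$\rho(L\tau+1)=(\rho L\tau-1)+(1+\rho)\le\tfrac32\sqrt{(\rho L\tau-1)^2+1}.$$
Therefore $F(x_T^{ag})\ge LR^2\rho^2/9=LR^2k^2/(576T^2)$. $\square$

## 7 Conclusion

For smooth convex problems in high dimension under sub-Gaussian relaxed affine-variance noise, we determined the best high-probability rate of linear methods up to a factor $\mathcal O(\log^8(T+1))$. Retuning SNAG removes the term $\sqrt{(A+B)/T}$ from the guarantee of [1]. What remains includes $B^2\log^2(1/\delta)/T^2$, which no predetermined choice of momentum, batching, averaging or restarts avoids, up to logarithms of $T$. We have not settled whether those logarithms can be removed from Theorem 1, or whether it holds in fixed dimension.
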